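\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\Av}{\mathcal{A}}

\title{Computing p-values of the permutation test for Pearson's correlation faster than the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the p-value $p$ of a permutation test to within $\epsilon\sqrt p$ by sampling takes about $\epsilon^{-2}$ random permutations. For Pearson's correlation on $n$ observations, Droz used the fast Fourier transform to reach the running time $O(n\log n+\epsilon^{-2}\log n)$. Making each sample still cheaper can save no more than a logarithm.

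We give an algorithm with the same guarantee and running time $O(n\log n+\epsilon^{-1.999})$, for all real data and all $n$ and $\epsilon$. Its running time is also $O(n\log n+n^{-1/64}\epsilon^{-2})$, and it is $O(n^{5/4}\epsilon^{-1.89})$ when $\epsilon<n^{-12}$. The proof combines a stability theorem for rounding the data with multiplicity bounds for representations of the symmetric group. We also answer Droz's question on the sign of a covariance by a counterexample.
\end{abstract}

\section{Introduction}

Sampling is the general-purpose way to compute the p-value of a permutation test. It needs no assumption on the data, but halving its error quadruples its cost. We show that for Pearson's correlation coefficient this quadratic cost can be beaten by a polynomial factor, with no assumption on the data and no increase of the $O(n\log n)$ term. The result is asymptotic: the savings in the exponents are small, the hidden constants are large, and we claim no practical speed-up.

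Section \ref{s:main} gives the algorithm and reduces its analysis to the later sections. Section \ref{s:var} studies averages over large structured families of permutations. Section \ref{s:round} shows that the data can be rounded, and Section \ref{s:mult} contains the representation theory. Sections \ref{s:tables} and \ref{s:high} build the two subroutines. Section \ref{s:app} treats other tests and conservative p-values.

\subsection{The problem and earlier work}

Given $U,V\in\mathbb R^n$ and $t\in\mathbb R$, put
\[
S(\sigma)=\sum_{i=1}^nU_iV_{\sigma(i)},\qquad f(\sigma)=1[S(\sigma)\ge t],\qquad p=\E f(\sigma),
\]
where $\sigma$ is uniform in the symmetric group $\Sn$. For $t=U\cdot V$, this is the p-value of the permutation test based on Pearson's correlation. Plain sampling attains error $\epsilon\sqrt p$ with probability $2/3$ in time $O(n\epsilon^{-2})$. Droz \cite[Theorem 2.1]{Droz} attains it in time $O(n\log n+\epsilon^{-2}\log n)$ by evaluating all cyclic shifts of a random arrangement at once. We know of no better worst-case bound for arbitrary data.

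Later work speeds up testing by changing the set of permutations, and hence the p-value \cite{KH,DDM}, or designs samplers for very small two-sample p-values \cite{GSKS}. Exponents of $1/\epsilon$ below $2$ are known for sums of \emph{independent} variables, even with relative error. For counting knapsack solutions, they range from the dynamic program of \cite{SVV} to the recent bound $O(n+\epsilon^{-1-\eta})$, for each fixed $\eta>0$, of \cite{CMMZ}; see \cite{JPS} for the history. The terms of $S$ are dependent, and the analogous dynamic program has to remember which of $2^n$ sets of indices has been used.

\section{Main result}\label{s:main}

We count exact operations on real numbers, as in the usual analysis of the fast Fourier transform (FFT). Elementary functions and uniform random numbers have unit cost. Sorting does not change $p$, so we assume that $U$ and $V$ are nondecreasing. We also assume that $n$ exceeds a large absolute constant, since otherwise $\Sn$ can be enumerated. Throughout,
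\[
L=\ln n,\qquad G=n^{1/62},\qquad \gamma=G^{-2}.
\]
The notation $\tilde O$ hides powers of $L$. A quantity is \emph{negligible} if it is $e^{-\Omega(L^2)}$. No implied constant depends on the data.

We use a \emph{grid} in $\{0,\dots,n\}$ that is finest near the ends. Start at $0$ and step from $g$ to $g+\max(1,\lfloor\gamma g\rfloor)$, shortening the last step so as to stop at $\lfloor n/2\rfloor$. Then add the mirror images $n-g$. If $a$ is not a grid point, its two neighbours in the grid are within $\gamma\min(a,n-a)$ of it. Consecutive grid points $g<g'$ cut $\{1,\dots,n\}$ into $K=O(G^2L)$ intervals $(g,g']$. Let $\tilde U,\tilde V$ be obtained by replacing each entry of $U,V$ by the average over its interval, and define $\tilde f,\tilde p$ from $\tilde U,\tilde V,t$. Let $\omega$ be the cycle $i\mapsto i+1 \bmod n$.

\begin{algorithm}
\caption{Unbiased estimate of the p-value}\label{a:main}
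\begin{algorithmic}
\Require Sorted vectors $U,V$, a threshold $t$ and an accuracy $\epsilon\in(0,1)$
\Ensure An estimate of $p$ with mean square error $O(\epsilon^2p+\epsilon^4)$
\State If $\epsilon<n^{-12}$, return the estimate of Theorem \ref{t:high}.
\State Compute an estimate $x_0$ of $\tilde p$ by Theorem \ref{t:tables}. Put $F=f-\tilde f$.
\For{$i=1,\dots,\lceil L^6/(Gn\epsilon^2)\rceil$}
\State Draw $\alpha,\beta\in\Sn$ independently and uniformly.
\State Set $x_i=\frac1{2n}\sum_{j=0}^{n-1}\big(F(\beta\omega^j\alpha)+F(\beta\omega^j\alpha\,(1\;2))\big)$.
\EndFor
\State \Return $x_0$ plus the average of the other $x_i$
\end{algorithmic}
\end{algorithm}

The loop is essentially Droz's sampler, but it is applied only to the rounding error $f-\tilde f$, which is rarely nonzero. Splitting an expectation into a coarse term and a sampled correction is the principle of multilevel Monte Carlo \cite{Giles}.

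\begin{theorem}\label{t:main}
Given $U,V\in\mathbb R^n$, $t\in\mathbb R$ and $\epsilon\in(0,1)$, one can compute $\hat p\ge0$ such that $|\hat p-p|\le\epsilon\sqrt p$ with probability at least $2/3$, in time
\[
O(n\log n+\epsilon^{-1.999}).
\]
The time is also $O(n\log n+n^{-1/64}\epsilon^{-2})$, and it is $O(n^{5/4}\epsilon^{-1.89})$ if $\epsilon<n^{-12}$. The failure probability can be lowered to $\delta$ at the cost of a factor $O(\log(1/\delta))$.
\end{theorem}

\begin{proof}
We first analyse Algorithm \ref{a:main}. Suppose $\epsilon\ge n^{-12}$, so that negligible quantities are at most $\epsilon^4$. Theorem \ref{t:round} gives $\E F^2\le O(L^6/G)p+\epsilon^4$, and hence $\tilde p\le2p+\epsilon^4$. By Lemma \ref{l:cyclic} and Theorem \ref{t:tables}, the output has mean $p$ and variance $O(\epsilon^2p+\epsilon^4)$. Each pass through the loop needs four cyclic convolutions of length $n$, which the FFT computes in time $O(n\log n)$. The expected time is therefore
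\[
O(n\log n)+\tilde O(\epsilon^{-2}/G)=O(n\log n+n^{-1/64}\epsilon^{-2}).
\]
In this range $n^{-1/64}\le\epsilon^{1/768}\le\epsilon^{0.001}$.

If $\epsilon<n^{-12}$, Theorem \ref{t:high} gives mean $p$ and variance $O(\epsilon^2p)$ in time $O(n^{5/4}\epsilon^{-1.89})$. In this range $n^{5/4}\epsilon^{-1.89}$ is smaller than both $n^{-1/64}\epsilon^{-2}$ and $\epsilon^{-1.999}$.

Now run the algorithm with accuracy $\epsilon/C$ for a large constant $C$. Stop it with output $0$ if it exceeds a large multiple of its expected time bound. By the inequalities of Chebyshev and Markov, with probability at least $2/3$ its output $x$ satisfies
\[
|x-p|\le\tfrac18\epsilon\max(\sqrt p,\epsilon).
\]
Put $\hat p=0$ if $x<\epsilon^2/2$, and $\hat p=x$ otherwise. In the first case the inequality forces $p\le\epsilon^2$. In the second it forces $p\ge3\epsilon^2/8$. Either way $|\hat p-p|\le\epsilon\sqrt p$. For the last claim, take the median of independent runs.
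\end{proof}

\section{The variance bounds}\label{s:var}

\subsection{Intuition for the two subroutines}

Split the indices into $m$ blocks and draw $M$ arrangements of each block. They combine into $M^m$ permutations, on which $S$ is a sum of $m$ independent terms. The average of $f$ over these permutations can be computed faster than by sampling.

This alone gains nothing, because the average is itself random. However, its variance comes mostly from the components of $f$ in small representations of $\Sn$. We learn an approximation $q$ to those components and subtract it. The mean of $q$ is known, so $q$ is a control variate in the classical sense. The difficulty is to spend less on $q$ than it saves. Section \ref{s:tables} achieves this because the rounded data take few values. Section \ref{s:high} achieves it by evaluating $q$ on many families at once.

\subsection{Averages over random translates}

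Norms of functions on $\Sn$ are $L^2$ norms for the uniform measure. For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding irreducible orthogonal representation, $\chi_\lambda$ its character and $d_\lambda$ its dimension. The \emph{level} of $\lambda$ is $n-\lambda_1$. A function $F$ is the orthogonal sum of its isotypic components $F_\lambda(\sigma)=d_\lambda\E_\pi F(\pi)\chi_\lambda(\pi^{-1}\sigma)$.

Let $\nu$ be a probability measure on $\Sn$, possibly random. Let $\alpha,\beta$ be uniform permutations, independent of each other and of $\nu$. Put
\[
\Av F=\sum_\pi\nu(\pi)F(\beta\pi\alpha),\qquad \theta_\lambda=\E\chi_\lambda(\pi^{-1}\pi')/d_\lambda,
\]
where, in the second formula, $\pi,\pi'$ are conditionally independent samples from $\nu$. The next lemma is the standard character computation of \cite{DS}, also used in \cite{Droz}.

\begin{lemma}\label{l:var}
The mean of $\Av F$ is $\E F$, even conditionally on $(\nu,\alpha)$ or on $(\nu,\beta)$. Its variance is $\sum_{\lambda\ne(n)}\theta_\lambda\|F_\lambda\|^2$.
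\end{lemma}
\begin{proof}
Either of $\alpha,\beta$ makes $\sigma=\beta\pi\alpha$ uniform. Moreover $\beta\pi'\alpha=\sigma\zeta$, where $\zeta=\alpha^{-1}\pi^{-1}\pi'\alpha$ is independent of $\sigma$ and has a conjugation-invariant law. By Schur's lemma, $\E\rho_\lambda(\zeta)=\theta_\lambda I$. Hence $\E(\Av F)^2=\E F(\sigma)F(\sigma\zeta)=\sum_\lambda\theta_\lambda\|F_\lambda\|^2$. The term $\lambda=(n)$ is $(\E F)^2$.
\end{proof}

\begin{lemma}\label{l:cyclic}
For any $F$, each $x_i$ computed in the loop of Algorithm \ref{a:main} has mean $\E F$ and variance $O(\|F\|^2/n)$.
\end{lemma}
\begin{proof}
The function $\frac12(F(\sigma)+F(\sigma\,(1\;2)))$ has mean $\E F$, norm at most $\|F\|$ and no sign component. Apply Lemma \ref{l:var} to it, with $\nu$ uniform on the powers of $\omega$. At most four of these powers have order less than $4$. At the others, $|\chi_\lambda|/d_\lambda=O(1/n)$ for all $\lambda\ne(n),(1^n)$; this is \cite[Theorem 6.2]{Droz}, a consequence of \cite{FL}. Thus $\theta_\lambda=O(1/n)$ for these $\lambda$.
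\end{proof}

\subsection{Block averages}

\begin{definition}
Fix a partition of $\{1,\dots,n\}$ into $m$ blocks of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Independently draw a list of $M$ uniform permutations of each block. Let $\nu$ be the law obtained by choosing a uniform entry from each list, independently, and multiplying the choices. We then call $\Av F$ a \emph{block average}.
\end{definition}

A \emph{Young subgroup} $Y$ consists of all permutations preserving each class of a set partition. Write $c_\lambda(Y)$ for the dimension of the $Y$-fixed subspace of $\rho_\lambda$, which is the average of $\chi_\lambda$ over $Y$.

Let $Z$ be the set of blocks in which two samples $\pi,\pi'$ from $\nu$ choose the same position in the list. Given $Z$, and averaging over the lists, $\pi^{-1}\pi'$ is uniform in the Young subgroup $Y_Z$ that preserves all blocks and fixes those in $Z$ pointwise. Therefore
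\begin{equation}\label{e:theta}
\theta_\lambda=\E_Z\,c_\lambda(Y_Z)/d_\lambda,\qquad \Prob(|Z|\ge j)\le(m/M)^j.
\end{equation}

Given $\nu,\alpha,\beta$, the statistic $S(\beta\pi\alpha)$ is a sum of $m$ independent terms, each uniform on a list of $M$ \emph{block sums}. The next lemma thus estimates $\Av f$. Its sorted and stratified sampling goes back to \cite{LLT}. We space the strata quadratically to make the variance proportional to the mean.

\begin{lemma}\label{l:conv}
Let $\mu_1,\dots,\mu_m$ be probability measures on $\mathbb R$ with at most $M$ atoms each, and let $g=(\mu_1*\dots*\mu_m)[t,\infty)$. For any integer $R\ge2$, an unbiased estimate of $g$ with variance $O(mg/R^3)$ can be computed in time $O(m(M+R^2)\log(MR))$.
\end{lemma}
\begin{proof}
Consider first two measures $\mu,\mu'$, written as the images of the uniform law on $(0,1]$ under nonincreasing step functions $Q,Q'$. Cut each side of $(0,1]^2$ at the points $(i/R)^2$, forming $R^2$ cells. Independently draw a uniform point $(x,y)$ in each cell $C$, and put mass $|C|$ at $Q(x)+Q'(y)$. This gives a random probability measure $\mu\circ\mu'$ with mean $\mu*\mu'$.

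For $s\in\mathbb R$, the set $E=\{(x,y):Q(x)+Q'(y)\ge s\}$ is closed under decreasing either coordinate, and its area is $|E|=(\mu*\mu')[s,\infty)$. Only cells meeting both $E$ and its complement contribute to the variance of $(\mu\circ\mu')[s,\infty)$, and each contributes at most $|C|\,|C\cap E|$. There is at most one such cell on each diagonal, so there are fewer than $2R$.

Cell $(i,j)$ has area $(2i-1)(2j-1)/R^4$. If $i=1$ or $j=1$, this is at most $2/R^3$, so these cells contribute at most $2|E|/R^3$ in total. If $i,j\ge2$ and the cell meets $E$, then $|E|\ge(i-1)^2(j-1)^2/R^4$, so $|C|^2\le81|E|/R^4$. The variance is therefore $O(|E|/R^3)$.

Now put $\hat\mu_1=\mu_1$ and $\hat\mu_l=\hat\mu_{l-1}\circ\mu_l$. The numbers $g_l=(\hat\mu_l*\mu_{l+1}*\dots*\mu_m)[t,\infty)$ form a martingale with $g_1=g$. Apply the preceding bound with $s=t-X$, where $X$ has law $\mu_{l+1}*\dots*\mu_m$. By Jensen's inequality, the conditional variance of $g_l$ is $O(g_{l-1}/R^3)$. Thus $\Var g_m=O(mg/R^3)$, and we return $g_m$. Each step needs only sorting and binary searches.
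\end{proof}

\section{Rounding the data}\label{s:round}

\begin{theorem}\label{t:round}
The probability that $f(\sigma)\ne\tilde f(\sigma)$ is at most $O(L^6\sqrt\gamma)\,p$ plus a negligible term.
\end{theorem}

The law of $S$ may have large atoms, so a bound on the size of the rounding error would not suffice. Instead we use monotonicity, which Droz used in a different form to control the sign representation. Define the \emph{height function}
\[
h_\sigma(a,b)=\#\{i\le a:\sigma(i)\le b\}.
\]
Summation by parts gives, for a constant $S_*$ independent of $\sigma$,
\begin{equation}\label{e:abel}
S(\sigma)=S_*+\sum_{a,b=1}^{n-1}(U_{a+1}-U_a)(V_{b+1}-V_b)\,h_\sigma(a,b).
\end{equation}
All coefficients are nonnegative. Replacing $U$ by $\tilde U$ amounts to averaging $S(\sigma\pi)$ over the permutations $\pi$ that preserve the grid intervals. In (\ref{e:abel}), this replaces $h_\sigma$ by the function $\tilde h_\sigma$ obtained by interpolating linearly in $a$ between grid points.

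A \emph{box} is a set $\{(a,b):A/2<a\le A,\ B/2<b\le B\}$ with $1\le A,B\le n/2$, or its image under $a\mapsto n-a$, under $b\mapsto n-b$, or under both.

\begin{lemma}\label{l:couple}
For each box, a uniform $\sigma$ can be coupled with random permutations $\sigma^-,\sigma^+$ so that:
\begin{enumerate}
\item $h_{\sigma^-}\le h_\sigma\le h_{\sigma^+}$ everywhere;
\item except with negligible probability, $h_{\sigma^-}\le\tilde h_\sigma\le h_{\sigma^+}$ throughout the box;
\item for each $E\subseteq\Sn$, the quantity $|\Prob(\sigma^\pm\in E)-\Prob(\sigma\in E)|$ is at most $O(L^4\sqrt\gamma)\Prob(\sigma\in E)$ plus a negligible term.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversing the first index turns $h_\sigma(a,b)$ into $b-h_\sigma(n-a,b)$, and acts in the same way on $\tilde h_\sigma$. The second index behaves similarly. Each reversal just exchanges the roles of $\sigma^+$ and $\sigma^-$, so we consider an unreflected box. If $\gamma A<1$, every $a\le A$ is a grid point and we take $\sigma^\pm=\sigma$. Otherwise put
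\[
\mu=AB/n,\qquad \tau=L^3\min\big(\gamma,\sqrt{\gamma/\mu}\,\big),\qquad w=5A/(4n).
\]
Then $\tau=o(1)$ and $\tau^2\mu\le L^6\gamma$. Also $\tau A\ge L^3$, since $\mu\le A$.

Give the indices independent uniform \emph{keys} $x_1,\dots,x_n\in[0,1]$, and let $\sigma(i)$ be the index of the $i$-th smallest key. Let $\varphi^\pm$ be the increasing piecewise linear bijection of $[0,1]$ with slope $1\mp\tau$ on $[0,w]$, slope $1\pm2\tau$ on $[w,3w/2]$, and slope $1$ afterwards. Define $\sigma^\pm$ from the keys obtained by applying $\varphi^\pm$ to the $x_j$ with $j\le B$. Write $h,h^\pm$ for the height functions.

\emph{Claim 1.} We have $\varphi^+(x)\le x$. If $j$ leaves the set of indices with the $a$ smallest keys and $j'$ enters it, then $j'$ has overtaken $j$, which forces $j'\le B<j$. Indices in this set are thus replaced only by smaller ones, so $h^+\ge h$. In the same way $h^-\le h$.

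\emph{Claim 2.} Consider the counts $\#\{j\in J:x_j\in X\}$ and $\#\{i\in I:\sigma(i)\in J\}$, for all intervals $I,J$ of indices and all intervals $X\subseteq[0,1]$. Call the keys \emph{regular} if each such count is within $L\sqrt u+L^2$ of its mean $u$. Irregular keys have negligible probability. This follows by rounding the ends of $X$ to multiples of $1/n$ and using a union bound with Bernstein's inequality, which also holds without replacement \cite{Hoeffding}.

Assume the keys are regular. Fix $(a,b)$ in the box and let $z$ be the $a$-th smallest key. Then $nz=(1+o(1))a$, so $(1+\tau)z\le w$. Recall that $\tau a\ge L^3/2$. Put
\[
y=(1-\tfrac34\tau)z,\qquad z'=\frac{y}{1-\tau}=z+(\tfrac14+o(1))\tau z,\qquad s=\lfloor\tau a/5\rfloor.
\]
After $\varphi^+$ is applied, the key of $j$ is at most $y$ exactly when $j\le B$ and $x_j\le z'$, or $j>B$ and $x_j\le y$. Compare these indices with the $a$ indices having $x_j\le z$. Since $B\le n/2$, at most $(\frac18+o(1))\tau a$ are gained and at least $(\frac38-o(1))\tau a$ are lost. So all of them are among the $a$ indices with the smallest new keys. As $(z,z']$ contains at least $s$ old keys,
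\[
h^+(a,b)\ge\#\{j\le b:x_j\le z'\}\ge h(a+s,b).
\]
For $\varphi^-$, take $y=(1+\frac34\tau)z$ and $z'=y/(1+\tau)$. The same count shows that at least $a$ new keys are at most $y$, whence $h^-(a,b)\le\#\{j\le b:x_j\le z'\}\le h(a-s,b)$. It remains to prove
\begin{equation}\label{e:sandwich}
h(a-s,b)\le\tilde h_\sigma(a,b)\le h(a+s,b).
\end{equation}
This is clear if $a$ is a grid point, so assume it is not. If $\gamma\mu\le1$, then $\tau=L^3\gamma$ and $s\ge\gamma a$. Both grid neighbours of $a$ lie in $[a-s,a+s]$, which gives (\ref{e:sandwich}). If $\gamma\mu>1$, regularity gives, for either grid neighbour $g$,
\[
|h(g,b)-h(a,b)-(g-a)b/n|\le2L^2\sqrt{\gamma\mu}.
\]
The linear terms cancel under interpolation, so $|\tilde h_\sigma(a,b)-h(a,b)|\le2L^2\sqrt{\gamma\mu}$. The counts $h(a+s,b)-h(a,b)$ and $h(a,b)-h(a-s,b)$ have mean $sb/n=\Omega(\tau\mu)=\Omega(L^3\sqrt{\gamma\mu})$, and by regularity they are at least half that mean. Again (\ref{e:sandwich}) follows.

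\emph{Claim 3.} The new keys have joint density $W=\prod_{j\le B}\psi(x_j)$, where $\psi$ is the density of the image of the uniform law under $\varphi^\pm$. It equals $1$ outside $[0,3w/2]$, and inside it takes two values $1+O(\tau)$, each on an interval. Since $\int(\psi-1)=0$, we have $\int\ln\psi=O(\tau^2w)$ and $\int\psi^2=1+O(\tau^2w)$. Thus, for uniform keys, $\E W^2=O(1)$, and whenever they are regular,
\[
|\ln W|=O\big(\tau^2\mu+\tau(L\sqrt\mu+L^2)\big)=O(L^4\sqrt\gamma).
\]
The quantity to be bounded is at most $\E(1[\sigma\in E]\,|W-1|)$. Regular keys contribute at most $O(L^4\sqrt\gamma)\Prob(\sigma\in E)$. The rest is negligible by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:round}]
We omit negligible additive terms. Cover $\{1,\dots,n-1\}^2$ by $O(L^2)$ boxes. Define $S_l$ by (\ref{e:abel}), with $\tilde h_\sigma$ in place of $h_\sigma$ on the union of the first $l$ boxes. Let $f_l=1[S_l\ge t]$ and $p_l=\E f_l$.

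Apply Lemma \ref{l:couple} to box $l+1$. Interpolation preserves inequalities between height functions. Comparing term by term, we see that $S_l(\sigma)$ always lies between $S_l(\sigma^-)$ and $S_l(\sigma^+)$, and that $S_{l+1}(\sigma)$ does so on the event in claim 2. Hence
\[
\Prob(f_l\ne f_{l+1})\le\Prob(S_l(\sigma^+)\ge t)-\Prob(S_l(\sigma^-)\ge t)\le O(L^4\sqrt\gamma)\,p_l.
\]
Since $L^6\sqrt\gamma=o(1)$, iteration gives $p_l\le2p$ for all $l$. Summing over $l$, rounding $U$ changes the indicator with probability $O(L^6\sqrt\gamma)p$. The vector $\tilde U$ is still sorted, so the same argument applied to $\sigma^{-1}$ lets us round $V$ next.
\end{proof}

\section{Multiplicity estimates for representations}\label{s:mult}

We use standard facts on tableaux from \cite{Sagan,Stanley}. Given two partitions of $\{1,\dots,n\}$ into classes, the \emph{table} $T$ of $\sigma$ has as entry $T_{ij}$ the number of elements of the $i$-th class of the first partition that $\sigma$ sends to the $j$-th class of the second. A function depends only on the table exactly when it is invariant under the two Young subgroups, acting on the right and on the left. Its isotypic components then have the same invariance.

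\begin{lemma}\label{l:poly}
The functions of the table with no component of level above $k$ are exactly the polynomials of degree at most $k$ in the $T_{ij}$.
\end{lemma}
\begin{proof}
By \cite[Theorem 7]{EFP}, the functions on $\Sn$ with no component of level above $k$ are the linear combinations of products of at most $k$ indicators $1[\sigma(i)=j]$. They include the stated polynomials. Conversely, a product of distinct such indicators, averaged over the two subgroups, is a multiple of a product of falling factorials of the $T_{ij}$, of the same total degree.
\end{proof}

\begin{lemma}\label{l:young}
Let $Y$ be a Young subgroup with $r\le n^{0.9}$ classes. Let $\lambda$ have level $k\ge1$, and write $c=c_\lambda(Y)$ and $d=d_\lambda$.
\begin{enumerate}
\item If $k\le n/4$, then $(n/(2k))^k\le d\le n^k$ and $\displaystyle \frac cd\le\prod_{i=0}^{k-1}\frac{r+i}{n/2+i}$.
\item If $k>n/4$, then $c/d\le2^{-n/5}$.
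\item The number $c^2$ is at most $\binom{r^2+k}{k}$, and at most the number of tables formed with the classes of $Y$ on both sides.
\end{enumerate}
In particular $c/d=O(r/n)$, and $c/d=O((r/n)^3)$ if $k\ge3$.
\end{lemma}
\begin{proof}
By Young's rule, $c$ counts the semistandard tableaux of shape $\lambda$ whose multiplicities of entries are the class sizes. By the hook-content formula, a shape $\xi$ has
\[
\frac{d_\xi}{|\xi|!}\prod_{(i,j)\in\xi}(r+j-i)
\]
semistandard tableaux with entries at most $r$. If we read any group of whole rows in order, its $l$-th cell has $j-i\le l-1$.

For claim 1, let $\xi$ be $\lambda$ without its first row. A tableau with prescribed multiplicities is determined by its restriction to $\xi$. This gives $d\le n^k$ and $c\le d_\xi\binom{r+k-1}{k}$. We obtain standard tableaux by placing $1,\dots,k$ in the first row and filling $\xi$ in a standard way with any $k$ of the other numbers. Hence $d\ge\binom{n-k}{k}d_\xi$. The claim follows.

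For claim 2, we have $\lambda_1<3n/4$, so the rows split into two groups of $s$ and $n-s$ cells with $n/4\le s\le3n/4$. The formula with $\xi=\lambda$ gives
\[
\frac cd\le\binom{r+s-1}{s}\binom{r+n-s-1}{n-s}\Big/\binom ns\le(2n)^{2r}2^{-n/4}\le2^{-n/5}.
\]

For claim 3, $c^2$ is the dimension of the space of functions in the $\lambda$-isotypic component that are $Y$-invariant on both sides. These are functions of the table, and Lemma \ref{l:poly} applies.
\end{proof}

\begin{lemma}\label{l:dim}
Fix $\eta>0$. For large $n$ and $m=\lfloor n^{1/4}\rfloor$ blocks, every $\lambda$ satisfies $c_\lambda(Y_\emptyset)\le d_\lambda^{1/4+\eta}$, and $c_\lambda(Y_Z)\le d_\lambda^{3/4+\eta}$ when $|Z|=1$.
\end{lemma}
\begin{proof}
Use the notation of Lemma \ref{l:young}; level $0$ is trivial. In both cases $r=O(n^{3/4})$. A table is determined by the position of the $1$ in each row and column of a singleton class, together with at most $m^2$ other entries. So $c\le\exp(O(n^{3/4}L))$, which settles the case $\ln d\ge n^{3/4}L^2$.

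Suppose $\ln d<n^{3/4}L^2$. If $k>n/4$, then $c\le2^{-n/5}d<1$. Otherwise $d\ge2^k$, so $k=O(n^{3/4}L^2)$ and $d\ge(n/(2k))^k\ge n^{k/5}$. Any factor $O(L^2)^k$ is therefore at most $d^\eta$. For $|Z|=1$,
\[
c/d\le(2(r+k)/n)^k\le O(L^2)^kn^{-k/4}\le d^{-1/4+\eta}.
\]
For $Z=\emptyset$ we have $c^2\le\binom{m^2+k}{k}$. This is at most $4^k$ if $k>m^2$, and at most $(2e\sqrt n/k)^k\le O(1)^kd^{1/2}$ otherwise.
\end{proof}

\section{The rounded problem}\label{s:tables}

\begin{theorem}\label{t:tables}
An unbiased estimate of $\tilde p$ with variance $O(\epsilon^2\tilde p)$ can be computed in expected time $O(n)+\tilde O(\epsilon^{-2}/G)$.
\end{theorem}

The function $\tilde f$ depends only on the $K\times K$ table $T$ defined by the grid intervals, so we never need to write down a permutation. We recall two facts on the table of a uniform bijection.

First, if its entries are revealed row by row, each is conditionally hypergeometric. A discrete log-concave law can be sampled in constant expected time, given its mode and constant-time access to its probabilities \cite{Devroye}. After tabulating factorials in time $O(n)$, we can therefore sample tables in constant expected time per entry.

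Second, let the row sums be $r_i$, the column sums $s_j$ and the total $n'$. Write $(x)_k$ for a falling factorial. Counting partial matchings gives
\begin{equation}\label{e:mom}
\E\prod_{i,j}(T_{ij})_{k_{ij}}=\frac{\prod_i(r_i)_{\sum_jk_{ij}}\ \prod_j(s_j)_{\sum_ik_{ij}}}{(n')_k},\qquad k=\sum_{i,j}k_{ij},
\end{equation}
with the value $0$ if $k>n'$.

Let $\tilde f_{\le2}$ be the sum of the components of $\tilde f$ of level at most $2$. By Lemma \ref{l:poly}, it is the orthogonal projection of $\tilde f$ on the polynomials of degree at most $2$ in $T$. Uniform samples could miss rare entries of $T$, so we learn this projection with the sampling density known from weighted least squares \cite{CM}.

\begin{lemma}\label{l:learn}
In expected time $O(n)$, one can compute a polynomial $q$ of degree at most $2$ in $T$, and its mean $q_0$ over $\Sn$, such that $\E\|q-\tilde f_{\le2}\|^2=\tilde O(G^{-18})\tilde p$.
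\end{lemma}
\begin{proof}
Using (\ref{e:mom}) and Gram--Schmidt, compute an orthonormal basis $\phi_1=1,\phi_2,\dots,\phi_\Delta$ of these polynomials, viewed as functions on $\Sn$. Here $\Delta=O(K^4)$, and the time is $O(K^{12})=\tilde O(G^{24})$. The function $\kappa=\Delta^{-1}\sum_l\phi_l^2$ is positive and has mean $1$. Moreover $\kappa\le n^4$. Indeed, extend the $\phi_l$ to an orthonormal basis of all functions of level at most $2$. By translation invariance, the squares of its members add up to a constant, namely the dimension, which is at most $n^4$.

Draw $N=\lceil G^{26}\rceil$ independent tables from the law with density $\kappa$ relative to the law of $T$. Let $q=\sum_la_l\phi_l$, where $a_l$ is the sample mean of $\tilde f\phi_l/\kappa$. Then $q_0=a_1$. Each $a_l$ has mean $\langle\tilde f,\phi_l\rangle$, and
\[
\E\|q-\tilde f_{\le2}\|^2=\sum_l\Var a_l\le\frac1N\E\Big(\tilde f\sum_l\phi_l^2/\kappa\Big)=\frac{\Delta\tilde p}N=\tilde O(G^{-18})\tilde p.
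\]

To draw such a table, reveal its entries row by row. Given the earlier entries, the probability of the value $z$ is its hypergeometric probability multiplied by
\[
\E(\kappa\mid\text{earlier entries},\,z)\big/\E(\kappa\mid\text{earlier entries}).
\]
The denominator is known from the previous step. The numerator is a polynomial in $z$ of degree at most $4$. To find it, apply (\ref{e:mom}) to the later rows, given the whole current row. Then apply it to the rest of the current row, which is distributed as the first row of a two-row table. In both applications the total $n'$ is determined by the earlier entries, and the margins are affine in the variables conditioned on. Each of the $O(K^8)$ monomials of $\kappa$ takes constant time.

Now sample $z$ by inversion, scanning the values in order of distance from the hypergeometric mean. For the original law, a distance above $L\sqrt n$ has negligible probability \cite{Hoeffding}. Since $\kappa\le n^4$, this also holds for the new law. One table thus takes expected time $O(K^2(K^8+L\sqrt n))=\tilde O(G^{35})$, which also covers evaluating the basis on it. The total is $\tilde O(G^{61})=O(n)$.
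\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tables}]
Compute $q$ once, and set $m=\lceil G^9\rceil$, $M=\lceil G^{30}\rceil$ and $R=\lceil G^{19}\rceil$. In one \emph{round}, draw a fresh block average, estimate $\Av\tilde f$ by a number $\hat g$ using Lemma \ref{l:conv}, and output
\[
q_0+\hat g-\Av q.
\]

A round can be simulated with tables alone. The numbers of elements of each grid interval that $\alpha$ sends to each block form a random $K\times m$ table, and $\beta^{-1}$ gives an independent one. Given these margins, each block contributes $M$ independent $K\times K$ tables, which determine its block sums. The table of $\beta\pi\alpha$ is the sum of one independently chosen table from each block. Its mean and covariance under $\nu$ are the sums of those of the blocks, and they determine $\Av q$. A round therefore takes expected time $\tilde O(mMK^4+mR^2)=\tilde O(G^{47})$.

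We next bound $\theta_\lambda$. The group $Y_\emptyset$ has $m$ classes. For $1\le|Z|\le2$, the group $Y_Z$ has $O(n/m)$ classes, which is less than $n^{0.9}$. For $j\in\{1,3\}$ and $\lambda$ of level at least $j$, (\ref{e:theta}) and Lemma \ref{l:young} give
\[
\theta_\lambda=O\Big(\Big(\frac mn\Big)^j+\frac mM\,m^{-j}+\Big(\frac mM\Big)^3\Big).
\]
This is $O(G^{-30})$ for $j=1$ and $O(G^{-48})$ for $j=3$. By Lemmas \ref{l:var} and \ref{l:conv}, given $q$, a round has mean $\tilde p$ and variance
\[
O\big(G^{-30}\|q-\tilde f_{\le2}\|^2+G^{-48}\tilde p+mR^{-3}\tilde p\big).
\]
By Lemma \ref{l:learn}, the expectation of this is $\tilde O(G^{-48})\tilde p$. Rounds are independent given $q$, so it suffices to average $1+\tilde O(G^{-48}\epsilon^{-2})$ of them. They take expected time $\tilde O(G^{47}+\epsilon^{-2}/G)$.
\end{proof}

\section{Very high accuracy}\label{s:high}

When $\epsilon$ is much smaller than $1/n$, saving a fixed power of $n$ no longer lowers the exponent of $1/\epsilon$ by a fixed amount. We then remove many more components.

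\begin{theorem}\label{t:high}
If $\epsilon<n^{-12}$, an unbiased estimate of $p$ with variance $O(\epsilon^2p)$ can be computed in time $O(n^{5/4}\epsilon^{-1.89})$.
\end{theorem}
\begin{proof}
Put $\eta=10^{-3}$ and $D=\epsilon^{-0.45}$, so that $D>n^5$. Set
\[
m=\lfloor n^{1/4}\rfloor,\quad M=\lceil D^{1/2}\rceil,\quad R=\lceil D^{1/4}\rceil,\quad N=\lceil D^2\rceil,\quad J=\lceil\epsilon^{-1}m^{1/2}D^{-3/8+\eta}\rceil.
\]
Let $\Lambda=\{\lambda:d_\lambda\le D\}$. For fixed $\eta>0$, the sum $\sum_\lambda d_\lambda^{-\eta}$ is bounded uniformly in $n$ \cite{LS}. Hence $|\Lambda|=O(D^\eta)$.

\emph{The estimate.} Draw independent uniform permutations $\sigma_1,\dots,\sigma_N$, and put
\[
C_\lambda=\frac1N\sum_lf(\sigma_l)\rho_\lambda(\sigma_l^{-1}),\qquad q(\sigma)=\sum_{\lambda\in\Lambda}d_\lambda\Tr(C_\lambda\rho_\lambda(\sigma)).
\]
The mean of $q$ over $\Sn$ is $q_0=C_{(n)}$. Draw one block measure $\nu$ and independent uniform permutations $\alpha_1,\dots,\alpha_J,\beta_1,\dots,\beta_J$. Let $\Av_{ij}$ be the block average formed with $\nu,\alpha_i,\beta_j$. Estimate each $\Av_{ij}f$ by a number $\hat g_{ij}$, using Lemma \ref{l:conv} with fresh randomness. Return
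\[
q_0+J^{-2}\sum_{i,j}(\hat g_{ij}-\Av_{ij}q).
\]
We use all $J^2$ pairs because the second part of the sum then factors:
\begin{equation}\label{e:factor}
\sum_{i,j}\Av_{ij}q=\sum_{\lambda\in\Lambda}d_\lambda\Tr\Big(C_\lambda\Big(\sum_j\rho_\lambda(\beta_j)\Big)\Big(\sum_\pi\nu(\pi)\rho_\lambda(\pi)\Big)\Big(\sum_i\rho_\lambda(\alpha_i)\Big)\Big).
\end{equation}
The sum over $\pi$ is in turn a product of $m$ averages of $M$ matrices each.

\emph{Variance.} Given $q$ and $\nu$, the variables $\Av_{ij}(f-q)$ have mean $p-q_0$ and are uncorrelated. Indeed, two of them share at most one of their permutations. Given that permutation they are independent, and their means are unchanged by Lemma \ref{l:var}. The errors $\hat g_{ij}-\Av_{ij}f$ are conditionally independent and centred. So the estimate is unbiased, and its variance is
\begin{equation}\label{e:varhigh}
J^{-2}\Big(\sum_{\lambda\ne(n)}\theta_\lambda\E\|f_\lambda-q_\lambda\|^2+O(mp/R^3)\Big).
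\end{equation}
By (\ref{e:theta}) and Lemma \ref{l:dim},
\[
\theta_\lambda\le d_\lambda^{-3/4+\eta}+\frac mM\,d_\lambda^{-1/4+\eta}+\frac{m^2}{M^2}.
\]
Since $m\le D^{1/4}$, this gives $\theta_\lambda=O(mD^{-3/4+\eta})$ outside $\Lambda$, and $d_\lambda^2\theta_\lambda=O(mD^{5/4+\eta})$ inside $\Lambda$.

Outside $\Lambda$ we have $q_\lambda=0$, and the $\|f_\lambda\|^2$ add up to at most $p$. Inside $\Lambda$, the component $q_\lambda$ is the average of the $N$ independent functions $f(\sigma_l)d_\lambda\chi_\lambda(\sigma_l^{-1}\,\cdot\,)$. Each has mean $f_\lambda$ and expected squared norm $d_\lambda^2p$, so $\E\|f_\lambda-q_\lambda\|^2\le d_\lambda^2p/N$. Therefore (\ref{e:varhigh}) is $O(J^{-2}mD^{-3/4+2\eta}p)=O(\epsilon^2p)$.

\emph{Time.} For each pair $(i,j)$, the block sums take time $O(nM)$, so $\hat g_{ij}$ takes time $O(nD^{1/2+\eta})$. All pairs together take time
\[
O(n^{5/4}\epsilon^{-2}D^{-1/4+3\eta})=O(n^{5/4}\epsilon^{-1.89}).
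\]

To list $\Lambda$, grow diagrams cell by cell and discard those of dimension above $D$. This is valid because adding a cell never lowers the dimension, and $O(D^\eta)$ diagrams survive at each size. Take $\rho_\lambda$ in Young's orthogonal form \cite{JK}. There an adjacent transposition has an explicit matrix, indexed by standard tableaux, with at most two nonzero entries in each row. Listing the diagrams, tableaux and these matrices takes time $O(n^5D^{2+\eta})=O(D^4)$. Afterwards any $\rho_\lambda(\sigma)$ takes time $O(n^2d_\lambda^2)$.

We need these matrices for $N+2J+mM=O(D^2)$ permutations. Then (\ref{e:factor}) needs $O(m)$ matrix products for each $\lambda$. The total is $O(n^2D^{4+\eta})=O(n^2\epsilon^{-1.81})$. This is within the claimed bound because $n^{3/4}\le\epsilon^{-1/16}$.
\end{proof}

\section{Applications and conservative p-values}\label{s:app}

Theorem \ref{t:main} allows ties. It applies directly to the permutation distributions of Spearman's correlation, of the difference of two sample means and of the Mann--Whitney statistic: take vectors of ranks or a $0$-$1$ vector as appropriate. Two-sided p-values are obtained by estimating each tail. The proof of Theorem \ref{t:high} uses only that $S$ is additive over blocks, so that theorem holds for every statistic $\sum_ia_{i,\sigma(i)}$ given by a real matrix.

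An estimate of a p-value need not be a valid p-value, but a small correction makes it one.

\begin{theorem}
Let $t=U\cdot V$, computed before sorting, and obtain $\hat p$ from Theorem \ref{t:main} with failure probability $\delta$. Under the null hypothesis of the permutation test, $p^*=\min\{1,(\sqrt{\hat p}+\epsilon)^2+\delta\}$ satisfies $\Prob(p^*\le a)\le a$ for all $a\in[0,1]$.
\end{theorem}
\begin{proof}
The cases $a<\delta$ and $a=1$ are clear. When the algorithm succeeds, $p-\epsilon\sqrt p\le\hat p$, and so $\sqrt p\le\sqrt{\hat p}+\epsilon$. Since the exact p-value is valid, $\Prob(p^*\le a)\le\delta+\Prob(p\le a-\delta)\le a$.
\end{proof}

\section{Conclusions}

The exponent $2$ of sampling is not optimal for the permutation test based on Pearson's correlation, even if only $O(n\log n)$ additional time is allowed. We have not optimized our exponents. We do not know whether time $(n+1/\epsilon)^{1+o(1)}$ is possible, as it is for knapsack counting.

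Droz asked whether the covariance in \cite[Theorem 3.1]{Droz} is always negative. It is the covariance of $f(\sigma)$ and $f(\sigma\zeta)$, where $\zeta$ is an independent random conjugate of $\omega^j$ and $j$ is uniform in $\{1,\dots,n-1\}$. It can be positive. Take $n\ge6$ even, $U=V=(1,1,2,2,\dots,n/2,n/2)$ and $t=U\cdot V$. Then $f$ is the indicator of the stabilizer $Y$ of $U$, and $p=2^{n/2}/n!$. The group $Y$ has exactly one element without fixed points. It is one of the $n!/(2^{n/2}(n/2)!)$ conjugates of $\omega^{n/2}$. The covariance is therefore
\[
p\,\Prob(\zeta\in Y)-p^2=p^2\Big(\frac{(n/2)!}{n-1}-1\Big)>0.
\]

\end{document}
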